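# Least Squares Discriminant Analysis Is Lossless for Convex Classes with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class Linear Discriminant Analysis (LDA) can be computed by regressing a class indicator matrix on the data. The resulting features retain all information about the label when the classes are Gaussian with a common covariance. Outside that model they may lose everything, and the theory of inverse regression excludes this by assumption. In this paper we show that convexity of the classes excludes it. Suppose that all $k$ class probabilities are log-concave functions of the feature vector, as they are for convex partitions and for logit and probit models. If the feature vector has a Gaussian or other log-concave elliptical density, the least squares features are exactly sufficient for the label. For Gaussian features we prove a quantitative form: with equal priors, any linear transformation within $\varepsilon$ of the least squares optimum raises the Bayes error by at most $5k\sqrt\varepsilon$. The order in $k$ and $\varepsilon$ is optimal. With arbitrary priors the increase is at most $6(k^2\varepsilon)^{1/3}$. Neither bound involves the dimension, a margin, smoothness or an eigenvalue gap. A finite-sample guarantee follows once the sample size exceeds a constant multiple of the dimension.

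## 1. Introduction

Linear Discriminant Analysis (LDA) replaces a vector of $d$ features by at most $k-1$ linear combinations, where $k$ is the number of classes (Fisher, 1936; Hastie et al., 2001). A flexible classifier, such as nearest neighbors, is then often trained in the reduced space. The same subspace is obtained by multivariate linear regression on class indicators (Hastie et al., 1994). Ye (2007) found an indicator matrix for which, under a rank condition, regression also reproduces the distances of LDA. This formulation, least squares LDA (LS-LDA), lets any penalized regression method produce the transformation.

These equivalences do not say whether the reduced space is good for classification. The usual justification assumes Gaussian classes with a common covariance, and the recent analysis of penalized regression by Bing et al. (2024) is set in that model. Standard calibration inequalities (Bartlett et al., 2006) do not help, because they require the squared loss to approach its minimum over all functions. A linear fit to indicators usually stays far from that minimum. It can even mask a class, so that the fitted indicator of that class is never the largest (Hastie et al., 2001).

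Half of the answer is known from sliced inverse regression, which coincides with LDA for a categorical response (Cook & Yin, 2001). For elliptical features, every LDA direction is relevant to the label (Li, 1991). The converse can fail completely. If one class is a centered slab and the other is its complement, the centroids coincide and LDA finds nothing. This led to methods based on second moments (Cook & Weisberg, 1991; Li & Wang, 2007). Apart from special links, such as monotone single-index models (Li & Duan, 1989), the converse is generally imposed as the *coverage condition*. Rates of convergence also require a lower bound on the smallest nonzero eigenvalue (Lin et al., 2021), which is exponentially small in the number of relevant directions for random links (Huang et al., 2023).

Convexity has been used for related purposes. Vempala (2010) showed that restricting a Gaussian to one convex set reduces the variance in the relevant directions, and recovered them by principal component analysis; see also De et al. (2022). For multi-class linear rules with Gaussian features, Diakonikolas et al. (2025) build a subspace iteratively from conditional first moments, using $d\,2^{\mathrm{poly}(k/\delta)}$ samples for accuracy $\delta$. Polynomial-time noise-tolerant learners for linear rules are also known (Diakonikolas et al., 2026). These are purpose-built algorithms, and they leave open how much a single least squares fit retains.

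In this paper we answer that question when every class probability is log-concave.

- For log-concave elliptical features, LS-LDA finds exactly the relevant subspace, so the coverage condition holds automatically. In dimension at least two, no other log-concave density has this property (Section 3).
- For Gaussian features and log-probabilities of bounded curvature, the excess least squares loss and the lost information agree up to a factor depending only on the curvature (Section 4).
- For Gaussian features and no smoothness, the excess least squares loss *within the linear class* bounds the increase over the *unrestricted* Bayes error. The bound has optimal order for equal priors. This is the main result (Section 5).

Section 6 applies the main result to finite samples and corrupted labels. To our knowledge, neither the exact statement for general log-concave class probabilities nor the main inequality was known. Proofs are in the Appendix.

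## 2. Overview of Least Squares LDA

Let $x\in\mathbb R^d$ have mean zero and nonsingular covariance $S_t$. Let $y\in\{1,\dots,k\}$ be its label, with $k\ge2$. Write
$$p_j(x)=\Pr(y=j\mid x),\qquad \omega_j=\Pr(y=j)>0,$$
and let $c_j$ and $C_j$ be the mean and covariance of class $j$. The between-class and within-class scatter matrices are
$$S_b=\sum_j\omega_jc_jc_j^T,\qquad S_w=\sum_j\omega_jC_j .$$
Then $S_t=S_b+S_w$ and $r=\operatorname{rank}(S_b)\le k-1$.

The population version of Ye's indicator is the vector $Y\in\mathbb R^k$ with $Y_j=\mathbf 1\{y=j\}/\sqrt{\omega_j}-\sqrt{\omega_j}$. The loss $L(W)=E|Y-W^Tx|^2$ is minimized by
$$W^{LS}=S_t^{-1}H_b,\qquad H_b=[\sqrt{\omega_1}c_1,\dots,\sqrt{\omega_k}c_k].$$
For any matrix $G$ with $d$ rows, define its *least squares gap*
$$\varepsilon(G)=\min_AL(GA)-L(W^{LS}).$$
Equivalently, $\varepsilon(G)$ is the shortfall of $G$ in the LDA criterion $\operatorname{trace}((G^TS_tG)^+G^TS_bG)$. Let $R^*$ be the Bayes error based on $x$, and let $R(G)$ be the Bayes error based on $G^Tx$. We call $G$ *lossless* if $y$ and $x$ are conditionally independent given $G^Tx$.

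These notions are invariant under linear changes of coordinates, so **we take $S_t=I$ from now on**. Let $P$ be the orthogonal projection onto the range of $G$, and let $Q=I-P$. Since $L(W)-L(W^{LS})=\|W-H_b\|_F^2$, we have
$$\varepsilon(G)=\|QH_b\|_F^2=\operatorname{trace}(QS_b).\tag{1}$$

**Definition 2.1.** A labeling is *log-concave* if $p_1,\dots,p_k:\mathbb R^d\to[0,1]$ are log-concave functions whose sum is one Lebesgue-almost everywhere.

A deterministic labeling is log-concave when its classes partition $\mathbb R^d$ into convex sets. Examples are multi-class linear rules, Voronoi partitions and oblique decision trees with one leaf per class. Multinomial logit and hierarchical softmax models are log-concave too.

Further examples come from Prékopa's theorem (1973), which states that marginals of log-concave functions are log-concave. It covers every model $y=\arg\max_j(w_j^Tx+\xi_j)$ in which $\xi$ is independent of $x$ and has a log-concave density. It also covers ordinal threshold models with log-concave noise. None of our results requires the form of the model to be known.

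## 3. Least Squares LDA versus the Relevant Subspace

We begin with the exact statement. In our coordinates, a density is elliptical if it depends only on $|x|$.

**Theorem 3.1.** *Let $x$ have a log-concave density.*

*(a) If the density is elliptical, then $W^{LS}$ is lossless for every log-concave labeling. Moreover, the range of every lossless $G$ contains that of $W^{LS}$.*

*(b) If $d\ge2$ and the density is not elliptical, then $W^{LS}$ fails to be lossless for some labeling by two complementary half-spaces.*

The containment in (a) is due to Li (1991), and (b) rests on a characterization of Eaton (1986). The new part is losslessness. In the setting of (a), masking is therefore a defect of the rule that picks the largest fitted indicator. The fitted indicators themselves determine every class probability.

The reason is easiest to see for Gaussian features. Translate the Gaussian along a direction orthogonal to all the centroids. The probability of each class is log-concave in the translation and stationary at zero, so no class can gain probability. The probabilities sum to one, so no class can lose any either. This needs *all* classes to be convex, which is what fails for a slab and its complement.

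## 4. The Least Squares Gap with Smooth Class Probabilities

From here on, $x$ has the standard Gaussian law $\gamma$ and the labeling is log-concave. The inequality of Brascamp and Lieb (1976) states that
$$\operatorname{Var}f\le E\big[\nabla f^T(\nabla^2V)^{-1}\nabla f\big]$$
under a probability density $e^{-V}$ with $\nabla^2V\succ0$. By approximation it gives $C_j\preceq I$. Hence the *variance deficits* $D_j=I-C_j$ satisfy
$$D_j\succeq0,\qquad \sum_j\omega_jD_j=S_b.\tag{2}$$
Thus $S_b$, although built from first moments, controls the second moments of all classes. For smooth probabilities this already gives a two-sided bound.

**Theorem 4.1.** *Let $x$ be standard Gaussian and let $p_j=e^{-U_j}$, where $U_j\in C^2$ and $0\preceq\nabla^2U_j\preceq\beta I$. Then for every $G$ the conditional mutual information satisfies*
$$\tfrac12\,\varepsilon(G)\le I(y;x\mid G^Tx)\le\tfrac12(1+\beta)\,\varepsilon(G).$$

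For a multinomial logit model with weights $w_j$, one may take $\beta=\max_{i,j}|w_i-w_j|^2/4$. The proof uses the logarithmic Sobolev inequality as in Zahm et al. (2022), whose criterion is the Fisher information matrix. Eq. (2) lets us replace that matrix by $S_b$.

## 5. Relationship between the Least Squares Gap and the Bayes Error

Theorem 4.1 says nothing about sharp boundaries, where the Fisher information is infinite. We must then show that a small variance deficit in a direction $v$ forces the boundary of a class to be nearly parallel to $v$. Related stability theorems are stated in transport distance (De Philippis & Figalli, 2017; Courtade & Fathi, 2020). Classification requires total variation, since a small displacement can change the label of an entire thin class.

The following lemma supplies the estimate. Its proof adapts the $L^2$ method of Cordero-Erausquin et al. (2004) and Barthe and Klartag (2020).

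**Lemma 5.1.** *Let $U$ be a smooth convex function on $\mathbb R^r$ with bounded Hessian. Let $\mu$ be the probability measure proportional to $e^{-U}\gamma$, with mean $c$ and covariance $I-D$. Put $m=E_\mu\sqrt{1+|\nabla U|^2}$ and $s^2=E_\mu|x|^2$. Then for every $v\in\mathbb R^r$,*
$$E_\mu|\partial_vU|\le|c^Tv|+\sqrt{4m^2+2s^2+4r}\;\sqrt{v^TDv}.$$

The bound involves only the first moment of $|\nabla U|$. This corresponds to a surface area, and it stays finite as the boundary becomes sharp. We control it with the exterior normal map, following Ball (1993) and Nazarov (2003).

**Lemma 5.2.** *In the setting of Lemma 5.1, suppose that $p=e^{-U}\le1$, and let $\omega=E_\gamma p$. Then*
$$\sqrt{\pi/2}\;E_\gamma|\nabla p|\le1-\omega+E_\gamma\big[p\,(r-|x|^2)\big].$$
*Consequently $\omega m^2\le2/\omega+4r$.*

Summing these estimates over the classes by means of Eq. (2) gives the main result.

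**Theorem 5.1.** *Let $x$ be Gaussian and let the labeling be log-concave. For every $G$,*
$$R(G)-R^*\le\min\Big\{\,5\Big(\varepsilon(G)\sum_{j=1}^k\omega_j^{-1}\Big)^{1/2},\ \ 6\big(k^2\varepsilon(G)\big)^{1/3}\Big\}.$$
*In particular, $R(G)-R^*\le5k\sqrt{\varepsilon(G)}$ for equal priors. The same bounds hold for the expected total variation distance between the laws of $y$ given $x$ and given $G^Tx$.*

We note two consequences for equal priors. First, any weight matrix $W$, including a ridge or lasso estimate, satisfies
$$R(W)-R^*\le5k\sqrt{L(W)-L(W^{LS})}.$$
So every prediction bound for linear regression yields a classification bound, although the linear model is misspecified.

Second, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S_t^{-1}S_b$. Keeping the top $\ell$ LDA directions costs at most $5k(\sum_{i>\ell}\lambda_i)^{1/2}$. In particular, an eigendirection whose removal costs $\delta$ has eigenvalue at least $\delta^2/(25k^2)$.

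The order of the bound cannot be improved.

**Proposition 5.1.** *There is an absolute constant $c_0>0$ with the following property. For every $k\ge2$ and $0<\varepsilon\le1/(5k^2)$, there are a partition of the Gaussian plane into $k$ convex classes of equal probability and a vector $G$ such that $\varepsilon(G)=\varepsilon$ and $R(G)-R^*\ge c_0k\sqrt\varepsilon$.*

## 6. Estimated Transformations

Given $n$ independent observations, LS-LDA returns $\hat W=\hat S_t^{+}\hat H_b$, computed from the sample covariance, centroids and class proportions. An unobserved class contributes a zero column.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $x$ be Gaussian, let the labeling be log-concave, and let $n\ge Cd$. With $\Delta=(rd+k\log n)/n$,*
$$E\,R(\hat W)-R^*\le C\min\Big\{\Big(\Delta\sum_j\omega_j^{-1}\Big)^{1/2},\ (k^2\Delta)^{1/3}\Big\}.$$

For fixed $k$, the loss therefore tends to zero whenever $d/n\to0$, uniformly over all log-concave labelings. No lower bound on an eigenvalue or a prior is needed.

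The exponent $1/2$ in Theorem 5.1 also makes the reduced space almost linearly stable under label corruption.

**Corollary 6.1.** *Let $x$ be Gaussian and let the labeling be log-concave with equal priors. Let $\tilde y\in\{1,\dots,k\}$ be any random label with $\Pr(\tilde y\ne y)\le\eta\le1/e$, and let $\tilde W$ be the population LS-LDA solution for $\tilde y$. Then, for predicting $y$,*
$$R(\tilde W)-R^*\le15\,k^{3/2}\eta\sqrt{\log(1/\eta)}.$$

## 7. Conclusion and Discussion

We have shown that LS-LDA is justified in a nonparametric model quite different from the classical one. When the pooled features are Gaussian and the class probabilities are log-concave, one regression finds every relevant direction. Its objective also certifies the quality of any other linear transformation.

The results have limits. The quantitative bounds require Gaussian features, and Theorem 3.1(b) shows that some such symmetry is necessary. They concern the best classifier in the reduced space. Nearest neighbors with a suitably growing number of neighbors attains that error asymptotically on fresh data (Stone, 1977), but we give no rate for this second step.

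Theorem 6.1 does not cover $n<d$, where Theorem 5.1 must be combined with a bound for penalized regression. We do not claim that the power of $k$ in Theorem 6.1 is optimal. We also do not know whether $\sum_j\omega_j^{-1}$ can be replaced by $O(k^2)$ in Theorem 5.1.

## Appendix

### A. Proof of Theorem 3.1

*Part (a).* Replace each $p_j$ by its upper semicontinuous version, which changes it only on a null set. Write the density of $x$ as $g(|x|)$, with $g$ log-concave, and define
$$h(x)=\int_{|x|}^\infty s\,g(s)\,ds .$$
The tail integral of the log-concave function $sg(s)$ is log-concave and nonincreasing. Hence $h$ is log-concave. It is also Lipschitz and integrable, with integrable gradient $\nabla h=-x\,g(|x|)$.

Fix $v$ orthogonal to $c_1,\dots,c_k$, and put
$$F_j(t)=\int p_j(x)h(x-tv)\,dx=\int p_j(z+tv)h(z)\,dz .$$
By Prékopa's theorem, $F_j$ is log-concave. Also $F_j(0)>0$ and $F_j'(0)=\omega_jc_j^Tv=0$, so $F_j(t)\le F_j(0)$ for all $t$. Since $\sum_jF_j(t)=\int h$ does not depend on $t$, every $F_j$ is constant.

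Fix $j$, and choose a ball $B$ outside which $h$ has integral less than $F_j(0)/2$. For each $t$ there is then a point $z_t\in B$ with
$$p_j(z_t+tv)\ge a,\qquad a=\frac{F_j(0)}{2\int h}>0 .$$
Given $x\in\mathbb R^d$, $s\in\mathbb R$ and $\theta\in(0,1)$, take $t=s/\theta$. Log-concavity gives
$$p_j\big((1-\theta)x+\theta z_t+sv\big)\ge p_j(x)^{1-\theta}a^\theta .$$
As $\theta\to0$, upper semicontinuity yields $p_j(x+sv)\ge p_j(x)$. This holds for all $x$ and $s$, so $p_j$ is invariant along $v$. Thus $p_j$ is a function of $H_b^Tx$, and $W^{LS}=H_b$ is lossless.

If $G$ is lossless, each $p_j$ is almost surely a function of $Px$. The map $x\mapsto Px-Qx$ preserves the law of $x$, so $\omega_jQc_j=E[p_j(x)Qx]=0$. This proves the containment.

*Part (b).* Suppose that $W^{LS}$ is lossless for every half-space $\{a^Tx>b\}$ with probability in $(0,1)$. Its range is spanned by $w=E[x\mathbf 1\{a^Tx>b\}]$, which is nonzero because $a^Tw>0$. So the indicator of the half-space is almost surely a function of $w^Tx$. The boundary hyperplane meets the interior of the support, where the density is positive, and this forces $w$ to be parallel to $a$.

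Hence $E[(u^Tx)\mathbf 1\{a^Tx>b\}]=0$ for all $u\perp a$ and all $b$, which means $E[u^Tx\mid a^Tx]=0$. The characteristic function of $x$ therefore has zero derivative at $a$ in every direction $u\perp a$. For $d\ge2$ it is constant on spheres, so $x$ is spherically symmetric. □

### B. Proof of Theorem 4.1

Let $E_j$ denote expectation within class $j$, and let $\mathcal I=\sum_jE[\nabla p_j\nabla p_j^T/p_j]$. Differentiating $\sum_jp_j=1$ twice gives $\mathcal I=\sum_j\omega_jE_j\nabla^2U_j$. The Brascamp–Lieb inequality, applied to linear functions, gives
$$C_j\preceq E_j(I+\nabla^2U_j)^{-1}\preceq I-\frac{E_j\nabla^2U_j}{1+\beta}.$$
By Eq. (2), $\mathcal I\preceq(1+\beta)S_b$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $E[f\log(f/Ef)]\le\frac12E[|\nabla f|^2/f]$ for $f>0$. Apply it to $p_j$ in the variable $Qx$, with $Px$ fixed. Writing $\bar p_j=E[p_j\mid Px]$, we obtain
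$$I(y;x\mid Px)=\sum_jE\Big[p_j\log\frac{p_j}{\bar p_j}\Big]\le\tfrac12\operatorname{trace}(Q\mathcal I)\le\tfrac12(1+\beta)\varepsilon(G).$$

For the lower bound, independence of $Px$ and $Qx$ gives $I(y;x\mid Px)\ge I(y;Qx)$. A law with mean $a$ has relative entropy at least $|a|^2/2$ with respect to the standard Gaussian. Hence $I(y;Qx)\ge\frac12\sum_j\omega_j|Qc_j|^2=\frac12\varepsilon(G)$. □

### C. Proof of Lemma 5.1

All expectations and $L^2$ norms in this proof are under $\mu$. This measure has Gaussian tails and $\nabla U$ grows at most linearly, which justifies the integrations by parts.

Define $\mathcal L\phi=\Delta\phi-(x+\nabla U)^T\nabla\phi$. For $\phi\in C_c^\infty$ and locally Lipschitz $f$, integration by parts gives
$$E[f\,\mathcal L\phi]=-E[\nabla f^T\nabla\phi],\tag{3}$$
$$E(\mathcal L\phi)^2=E\|\nabla^2\phi\|_F^2+E|\nabla\phi|^2+E[\nabla\phi^T\nabla^2U\,\nabla\phi].\tag{4}$$

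The functions $\mathcal L\phi$ are dense in the mean-zero subspace of $L^2(\mu)$ (Cordero-Erausquin et al., 2004). Indeed, if $f\in L^2(\mu)$ is orthogonal to all of them, then $f$ is smooth and $\mathcal Lf=0$ by elliptic regularity. For a cutoff $\chi$ this gives $E|\nabla(\chi f)|^2=E[f^2|\nabla\chi|^2]$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ shows that $f$ is constant.

*Step 1: a boundary estimate.* Let $\Gamma=\sqrt{1+|\nabla U|^2}$, so that $E\Gamma=m$. We claim that every bounded Lipschitz $f$ satisfies
$$E[f\,\Gamma]\le m\,Ef+\sqrt{m^2+r}\;\|\nabla f\|_2.\tag{5}$$

Put $N=\nabla U/\Gamma$. Then $|N|\le1$ and $\nabla\Gamma=\nabla^2U\,N$. Expanding $(\nabla\phi-N)^T\nabla^2U(\nabla\phi-N)\ge0$ and using $N^T\nabla^2U\,N\le\Delta U$, we get
$$-\nabla\phi^T\nabla^2U\,\nabla\phi\le-2\nabla\phi^T\nabla\Gamma+\Delta U .$$
Together with Eqs. (3) and (4), this gives
$$\begin{aligned}E|\nabla\phi|^2&\le E(\mathcal L\phi)^2+2E[(\Gamma-m)\mathcal L\phi]+E\Delta U\\&=E(\mathcal L\phi+\Gamma-m)^2-\operatorname{Var}\Gamma+E\Delta U .\end{aligned}$$
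Integration by parts gives $E\Delta U=E|\nabla U|^2+E[x^T\nabla U]$ and $E[x^T\nabla U]=r-s^2$. Since $\operatorname{Var}\Gamma=1+E|\nabla U|^2-m^2$, the second moment of $\nabla U$ cancels:
$$E\Delta U-\operatorname{Var}\Gamma=m^2+r-s^2-1\le m^2+r .$$

Choose $\phi_i\in C_c^\infty$ with $\mathcal L\phi_i\to m-\Gamma$ in $L^2$. Then $\limsup_iE|\nabla\phi_i|^2\le m^2+r$. By Eq. (3), $E[f(\Gamma-m)]=\lim_iE[\nabla f^T\nabla\phi_i]$. The Cauchy–Schwarz inequality proves Eq. (5).

*Step 2: a small vector field.* For $\psi\in C_c^\infty$, put
$$w=v-\nabla\psi,\qquad e=\mathcal L\psi+v^T(x-c).$$
By density, $\|e\|_2$ can be made arbitrarily small. By Eqs. (3) and (4),
$$\begin{aligned}E|w|^2+E\|\nabla w\|_F^2&\le|v|^2+2E[v^T(x-c)\,\mathcal L\psi]+E(\mathcal L\psi)^2\\&=v^TDv+Ee^2 .\end{aligned}\tag{6}$$
Substituting $\nabla\psi=v-w$ into the definition of $e$ gives the pointwise identity
$$\partial_vU=w^T\nabla U+x^Tw-\operatorname{div}w-c^Tv-e .\tag{7}$$

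*Step 3: conclusion.* Write $a^2=E|w|^2$ and $b^2=E\|\nabla w\|_F^2$. The function $f=|w|$ is bounded and Lipschitz, with $|\nabla f|\le\|\nabla w\|_F$. So Eq. (5) gives
$$E|w^T\nabla U|\le ma+\sqrt{m^2+r}\,b .$$
Also $E|x^Tw|\le sa$ and $E|\operatorname{div}w|\le\sqrt r\,b$. By Eq. (7) and Cauchy–Schwarz,
$$\begin{aligned}E|\partial_vU|&\le|c^Tv|+\|e\|_2+(m+s)a+\big(\sqrt{m^2+r}+\sqrt r\big)b\\&\le|c^Tv|+\|e\|_2+\sqrt{4m^2+2s^2+4r}\,\sqrt{a^2+b^2}.\end{aligned}$$
Apply Eq. (6) and let $\|e\|_2\to0$. □

### D. Proof of Lemma 5.2

Let $\varphi$ be the standard Gaussian density. For $0<u<\sup p$, the set $K_u=\{p\ge u\}$ is convex. Every critical point of $p$ is a global maximum, so $\partial K_u$ is smooth, with outer normal $\nu=-\nabla p/|\nabla p|$.

The map $(z,t)\mapsto z+t\nu(z)$ sends $\partial K_u\times(0,\infty)$ injectively into the complement of $K_u$. Its Jacobian is $\prod_i(1+t\kappa_i)\ge1$, where the $\kappa_i\ge0$ are the principal curvatures. Using $e^{-a}\ge1-a$, we obtain
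$$\begin{aligned}1-\gamma(K_u)&\ge\int_{\partial K_u}\varphi(z)\int_0^\infty e^{-tz^T\nu-t^2/2}\,dt\,dS(z)\\&\ge\int_{\partial K_u}\big(\sqrt{\pi/2}-z^T\nu\big)\varphi(z)\,dS(z).\end{aligned}$$
Integrate over $u$. Since $\int_0^1(1-\gamma(K_u))\,du=1-\omega$, the coarea formula gives
$$1-\omega\ge\sqrt{\pi/2}\,E_\gamma|\nabla p|+E_\gamma[x^T\nabla p].$$
The identity $E_\gamma[x^T\nabla p]=E_\gamma[p(|x|^2-r)]$ proves the first assertion.

Next, $E_\gamma p^2\le\omega$ and $\operatorname{Var}_\gamma|x|^2=2r$. Hence $E_\gamma|\nabla p|\le1-\omega+\sqrt{2r\omega}$, and
$$\omega m\le\omega+E_\gamma|\nabla p|\le1+\sqrt{2r\omega}.$$
Squaring and dividing by $\omega$ gives the second assertion. □

### E. Proof of Theorem 5.1

Let $\bar p_j=E[p_j\mid Px]$ and
$$T_j=E(p_j-\bar p_j)_+=\tfrac12E|p_j-\bar p_j|.$$
The expected total variation distance in the theorem is $\sum_jT_j$. Moreover,
$$R(G)-R^*=E\big[\max_jp_j-\max_j\bar p_j\big]\le\sum_jT_j .$$
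For $J\subseteq\{1,\dots,k\}$, put
$$A_J=1+\Big(8\sum_{j\in J}\omega_j^{-1}+16k^2\Big)^{1/2}.$$
We will prove
$$\sum_{j\in J}T_j\le\frac\pi4A_J\sqrt{\varepsilon(G)}.\tag{8}$$

*Smoothing.* For $0<\rho<1$, let $p_j^\rho(x)=E_g\,p_j(\rho x+\sqrt{1-\rho^2}\,g)$, where $g$ is standard Gaussian. These functions are smooth, positive and log-concave, and they sum to one. Their priors are $\omega_j$, and their between-class scatter is $\rho^2S_b$.

Each $p_j^\rho$ is $\exp(-\rho^2|x|^2/(2(1-\rho^2)))$ times a Laplace transform, which is log-convex. So the Hessian of $-\log p_j^\rho$ lies between $0$ and $\rho^2(1-\rho^2)^{-1}I$. As $\rho\to1$, we have $p_j^\rho\to p_j$ in $L^1(\gamma)$, and both sides of Eq. (8) converge. We may therefore assume that $p_j=e^{-U_j}$, with $U_j$ smooth, convex and of bounded Hessian.

*One direction.* By Theorem 3.1(a), each $p_j$ depends only on the projection of $x$ onto the range of $S_b$. This space has dimension $r\le k-1$. If $r=0$, the $p_j$ are constant and there is nothing to prove. Otherwise apply Lemmas 5.1 and 5.2 to each class within this space, with corresponding quantities $m_j$, $s_j$ and $D_j$.

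Since $\sum_j\omega_js_j^2=r$, Lemma 5.2 gives
$$\begin{aligned}\sum_{j\in J}\omega_j(4m_j^2+2s_j^2+4r)&\le8\sum_{j\in J}\omega_j^{-1}+16kr+6r\\&\le(A_J-1)^2 .\end{aligned}$$
Also $\sum_j\omega_j|c_j^Tv|\le\sqrt{v^TS_bv}$, and Eq. (2) gives $\sum_{j\in J}\omega_jv^TD_jv\le v^TS_bv$. Finally, $E|\partial_vp_j|=\omega_jE_j|\partial_vU_j|$. Lemma 5.1 and Cauchy–Schwarz therefore yield
$$\sum_{j\in J}E|\partial_vp_j|\le A_J\sqrt{v^TS_bv}.\tag{9}$$
Both sides depend only on the projection of $v$ onto the range of $S_b$. Hence Eq. (9) holds for every $v\in\mathbb R^d$.

*All discarded directions.* We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $g$ be an independent copy of $x$, and put
$$x_\theta=Px+\cos\theta\,Qx+\sin\theta\,Qg,\qquad0\le\theta\le\pi/2 .$$
For each $\theta$, the pair $(x_\theta,\,dx_\theta/d\theta)$ has the law of $(x,Qg)$. By Jensen's inequality and integration along the path,
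$$2T_j\le E|p_j(x_0)-p_j(x_{\pi/2})|\le\frac\pi2E|\partial_{Qg}p_j(x)|.$$
Apply Eq. (9) with $v=Qg$. By Eq. (1), $E\sqrt{g^TQS_bQg}\le\sqrt{\varepsilon(G)}$. This proves Eq. (8).

*The two bounds.* Let $\Lambda=\sum_j\omega_j^{-1}$, so that $\Lambda\ge k^2\ge4$. If $J$ contains all classes, then $A_J\le(\frac12+\sqrt{24})\sqrt\Lambda$. Since $\frac\pi4(\frac12+\sqrt{24})<5$, the first bound follows.

For the second, put $u=(k^2\varepsilon(G))^{1/3}$. The case $u=0$ follows from the first bound, and the case $u>1$ is trivial. Otherwise take $J=\{j:\omega_j\ge u/k\}$. Since $T_j\le\omega_j$, the classes outside $J$ contribute at most $u$. Also $A_J\le(\frac12+\sqrt{24})k/\sqrt u$, so the classes in $J$ contribute at most $5k\sqrt{\varepsilon(G)/u}=5u$. □

### F. Proof of Proposition 5.1

Let $\Phi$ be the standard normal distribution function. Cut the plane along the lines $x_1=b_j$, where $b_j=\Phi^{-1}(j/k)$ for $1\le j<k$. Then $R^*=0$. Consecutive thresholds are more than $2/k$ apart, and at least $k/3$ thresholds lie in $[-1,1]$.

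We have $S_b=\lambda e_1e_1^T$ with $\lambda=\operatorname{Var}E[x_1\mid y]\le1$. For a threshold $b\in[-1,1]$, Cauchy–Schwarz gives
$$\lambda\ge4\operatorname{Cov}(x_1,\mathbf 1\{x_1>b\})^2\ge4\Phi'(1)^2>1/5 .$$
Take $G=(\cos\theta,\sin\theta)^T$ with $\sin\theta=\sqrt{\varepsilon/\lambda}\le1/k$. Then $\varepsilon(G)=\varepsilon$.

Given $G^Tx$, the coordinate $x_1$ is normal with mean $M=\cos\theta\,G^Tx$ and standard deviation $\sin\theta$. On the event $|M-b_j|\le\sin\theta$, each side of $b_j$ has conditional probability at least $\Phi(-1)$. So every classifier errs with at least that conditional probability.

These events are disjoint. Since $\cos^2\theta\ge3/4$, the density of $M$ on $[-3/2,3/2]$ is bounded below by an absolute constant. Summing over the thresholds in $[-1,1]$ gives $R(G)\ge c_0k\sin\theta\ge c_0k\sqrt\varepsilon$. □

### G. Proofs of Theorem 6.1 and Corollary 6.1

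For an event $\mathcal A$ of probability $a>0$, the vector $c=E[x\mid\mathcal A]$ satisfies
$$|c|^2\le2\log(1/a).\tag{10}$$
This follows from $e^{|c|^2}\le E[e^{c^Tx}\mid\mathcal A]\le e^{|c|^2/2}/a$.

*Theorem 6.1.* Below, $C$ and $c'$ denote positive absolute constants. By Theorem 5.1 and Jensen's inequality, it suffices to prove $E\,\varepsilon(\hat W)\le C\Delta$. The matrix $\hat S_t$ is almost surely nonsingular, so $\hat W$ is equivariant and the normalization $S_t=I$ remains valid.

Let $J=\{j:\omega_j\ge1/n\}$. By Eq. (10), the classes outside $J$ contribute at most $2k(\log n)/n$ to Eq. (1).

Let $H_J$ consist of the columns of $H_b$ indexed by $J$, and let $O$ have as its columns an orthonormal basis of the row space of $H_J$. For $j\in J$, let $u(j)^T$ be the $j$-th row of $O$ divided by $\sqrt{\omega_j}$. Put $u(j)=0$ otherwise. Then $u=u(y)$ satisfies
$$E|u|^2\le r,\qquad E[xu^T]=H_JO .$$

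Regress $u$ on $z=(1,x^T)^T$. Since $Ezz^T=I$, the population coefficient is $B=E[zu^T]$, and $\|B\|_F^2\le r$. The sample coefficient $\hat B$ satisfies
$$\hat B-B=\hat M^{-1}\,\frac1n\sum_iz_i(u_i-B^Tz_i)^T,\qquad\hat M=\frac1n\sum_iz_iz_i^T .$$
Because $u$ is a function of the label, the columns of the slope part of $\hat B$ lie in the range of $\hat W$. If $\hat Q$ projects onto the orthogonal complement of that range, then
$$\|\hat QH_J\|_F=\|\hat QH_JO\|_F\le\|\hat B-B\|_F .$$

For $n\ge Cd$, the event $\hat M\succeq I/2$ has probability at least $1-2e^{-c'n}$, because $z$ is isotropic and sub-Gaussian (Vershynin, 2012, Theorem 5.39). The summands in $\hat B-B$ are independent and centered. The contribution of this event to $E\|\hat QH_J\|_F^2$ is therefore at most
$$\frac8n\Big(E\big[|z|^2|u|^2\big]+E\big[|z|^2|B^Tz|^2\big]\Big).$$

For $j\in J$, Eq. (10) and $C_j\preceq I$ give $E_j|z|^2\le1+d+2\log n$. So the first expectation is at most $r(1+d+2\log n)$. The second is at most $Cd\|B\|_F^2\le Cdr$, by Cauchy–Schwarz and Gaussian fourth moments.

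On the complementary event, $\|\hat QH_J\|_F^2\le\operatorname{trace}(S_b)\le r$. This contributes at most $2re^{-c'n}\le Cr/n$. Adding the terms gives $E\,\varepsilon(\hat W)\le C\Delta$. □

*Corollary 6.1.* The range of $\tilde W$ is spanned by the vectors $\tilde\chi_j=E[x\mathbf 1\{\tilde y=j\}]$. With $\chi_j=\omega_jc_j$, Eq. (1) gives
$$\varepsilon(\tilde W)\le k\sum_j|\chi_j-\tilde\chi_j|^2 .$$
Let $a_j=\Pr(y=j,\tilde y\ne j)$ and $b_j=\Pr(\tilde y=j,y\ne j)$. Each of these sequences sums to at most $\eta$. By Eq. (10),
$$|\chi_j-\tilde\chi_j|^2\le4a_j^2\log(1/a_j)+4b_j^2\log(1/b_j).$$
The function $a\log(1/a)$ increases on $(0,1/e]$, so $\varepsilon(\tilde W)\le8k\eta^2\log(1/\eta)$. Theorem 5.1 and $5\sqrt8<15$ complete the proof. □
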